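# Optimistic Chaining and the Right Dimensions for Agnostic List Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list learner outputs $m$ labels and succeeds if one of them is correct. For $m=1$, every class has optimal regret $\Theta(\sqrt{dT})$, where $d$ is its Littlestone dimension. For longer lists, the known dimensions decide whether a class is learnable but can overestimate its regret by any factor. Moran, Sharon, Tsubari and Yosebashvili asked for a characterization that holds for every class. We give one for the leading term. We define the *duel dimension* $r$ and prove that, for every learnable class, the coefficient of $\sqrt T$ in the minimax regret lies between $\sqrt{r/m}$ and $\sqrt{mr}$, up to absolute constants. Both ends are attained. A static version, the *box dimension*, determines in the same way the coefficient of $n^{-1/2}$ in agnostic list PAC learning. Neither result has logarithmic factors or depends on the number of labels. The proofs work with inclusion probabilities, as in optimistic discrete caching, and pay only for the errors of a predictor.

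## 1 Introduction

This paper studies classification with a short list of guesses, as in recommendation or top-$m$ recognition. Caching is the case without features: the list is the cache and the label is the requested file. Our aim is to identify the property of a hypothesis class that determines how hard it is to compete with.

### 1.1 Motivation

Let $\mathcal X$ and $\mathcal Y$ be countable, with $|\mathcal Y|>m$. A hypothesis maps each instance to a set of labels, and it *hits* $(x,y)$ if $y\in h(x)$. Ordinary classifiers are the single-valued hypotheses. Fix a nonempty class $\mathcal H$.

In round $t$, an online learner sees $x_t$, draws a list $A_t$ of at most $m$ labels, and then sees $y_t$. The minimax regret is

$$R_T=\inf_{\text{learner}}\ \sup_{(x_t,y_t)_{t\le T}}\Big\{\max_{h\in\mathcal H}\sum_{t=1}^T \mathbf 1[y_t\in h(x_t)]-\sum_{t=1}^T\Pr(y_t\in A_t)\Big\}.$$

A PAC learner receives $n$ independent examples from an unknown distribution $P$ and draws a list $A$ for a fresh instance. The minimax excess risk is

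$$\mathcal E_n=\inf_{\text{learner}}\ \sup_P\Big\{\sup_{h\in\mathcal H}P(y\in h(x))-\Pr(y\in A)\Big\}.$$

Moran et al. [2] proved that $R_T$ is sublinear exactly when the list Littlestone dimension $L_m$ is finite. At the smallest list size that permits learning, they found both a class with no regret and a class with regret $\Omega(\sqrt T)$. They asked for the optimal regret of every class at that list size (see the discussion after their Theorem 5).

For $m=1$, the answer is a single parameter that gives both an upper and a lower bound for each class. We seek such a parameter for lists, in both models.

### 1.2 Methodology and Contributions

We introduce the duel dimension $r$ and the box dimension $s$ (Sec. 3). For every class that is learnable in the respective model, we prove

$$\frac1{14}\sqrt{\frac rm}\ \le\ \liminf_{T\to\infty}\frac{R_T}{\sqrt T}\ \le\ \limsup_{T\to\infty}\frac{R_T}{\sqrt T}\ \le\ 105\sqrt{mr},$$

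$$\frac1{14}\sqrt{\frac sm}\ \le\ \liminf_{n\to\infty}\sqrt n\,\mathcal E_n\ \le\ \limsup_{n\to\infty}\sqrt n\,\mathcal E_n\ \le\ C\sqrt{ms}.$$

For a fixed list size, the regret is therefore $\Theta(\sqrt{rT})$ for large $T$ whenever $r\ge1$, with constants independent of the class. Likewise, the sample complexity is $\Theta(s/\varepsilon^2)$ for small $\varepsilon$ whenever $s\ge1$. The two dimensions can equal one while the list Littlestone and list Natarajan dimensions are arbitrarily large (Sec. 7).

We take one idea from the caching policies of Mhaisen, Sinha, Paschos and Iosifidis [1]. It is to choose fractional inclusion probabilities and round them without loss. Our analysis also resembles theirs in that regret scales with the square root of a predictor's error. In our problem nobody supplies a predictor. We build families of predictors at increasing accuracies, and let each one predict the next (Sec. 4).

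The main work is to make the coarse families small. Lowering the duel dimension can take many examples, and naming each of them would be too expensive. We group similar rounds so that one round and one list identify all the required examples at once (Sec. 5). In the PAC model, a conditioning argument plays this role (Sec. 6).

**Notation.** We write $[k]=\{1,\dots,k\}$, and $C$ denotes an absolute constant. For $V\subseteq\mathcal H$ and a set $S$ of examples, $V[S]$ consists of the hypotheses in $V$ that hit all of $S$. The set $S$ is *realizable* if $\mathcal H[S]\ne\emptyset$.

## 2 Background and Related Work

### 2.1 Learning with One Label

The bound $\Theta(\sqrt{dT})$ for binary classes is due to Ben-David, Pál and Shalev-Shwartz [5] and Alon et al. [6]. Hanneke et al. [7] handled infinite label sets up to a logarithm, which Ashkezari and Ben-David [8] recently removed. In the PAC model, Cohen et al. [9] showed that the Natarajan dimension governs the $1/\varepsilon^2$ term, up to logarithms.

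### 2.2 Learning with Lists

The dimension $L_m$ is the largest depth of a complete tree whose nodes carry an instance and $m+1$ distinct outgoing labels, and whose branches are all realizable. For finite $\mathcal Y$, the regret bound of [2] is $O(\sqrt{L_mT\log(T|\mathcal Y|)})$.

Charikar and Pabbaraju [3] characterized list PAC learnability by the $m$-DS dimension $d_{\rm DS}$. Pabbaraju [4] obtained the sample complexity $\widetilde O(d_{\rm DS}/\varepsilon+m\,d_{\rm Nat}/\varepsilon^2)$. Here $d_{\rm Nat}$ is the largest number of instances, with $m+1$ labels each, on which every combination is realizable. This bound is nearly optimal in the worst case over classes with those dimensions. Our bounds apply to each class separately, and always $r\le L_m$ and $s\le d_{\rm Nat}$.

### 2.3 Optimism and Other Tools

Optimistic learning was developed in [11] and combined with Madow's sampling [13] in [1]. We also use several known techniques:

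- the reduction of regret to a stochastic adversary [14];
- the second-order inequality of [12], and chaining [19, 6];
- covers built from subsequences [5, 7] or from sample compression [17, 3, 9];
- decorrelation by conditioning [15].

The two dimensions and the coarse covers of Secs. 5 and 6 are new, to our knowledge.

## 3 Achievable Rates for Learning with Lists

A *duel* is a triple $(x,B^1,B^2)$, where $B^1\ne B^2$ are sets of exactly $m$ labels. In a *duel tree* of depth $w$, every internal node carries a duel and has one child for each label in $B^1\cup B^2$. All leaves have depth $w$. A branch defines two sets of examples: $S^i$ contains those whose label belongs to the list $B^i$ of their node.

**Definition 1 (duel dimension).** Set $r_w(\emptyset)=-1$, and $r_w(V)\ge0$ for nonempty $V$. For $j\ge0$, let $r_w(V)\ge j+1$ if some duel tree of depth $w$ has $r_w(V[S^1])\ge j$ and $r_w(V[S^2])\ge j$ on every branch. Define $r=\min_{w\ge1}r_w(\mathcal H)$.

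**Definition 2 (box dimension).** Let $s_w$ be the largest $q$ for which there are duels $(x_{ia},B^1_{ia},B^2_{ia})$, $i\in[q]$, $a\in[w]$, with the following property. For every $\sigma\in\{1,2\}^q$, every choice of labels $y_{ia}\in B^{\sigma_i}_{ia}$ is realizable. Instances may repeat. Define $s=\min_{w\ge1}s_w$.

The quantity $r_w(V)$ is nondecreasing in $V$. Truncating the trees shows that it is nonincreasing in $w$. Two distinct lists cover at least $m+1$ labels, and any $m+1$ labels are the union of two lists. Hence $r_1(\mathcal H)=L_m$ and $s_1=d_{\rm Nat}$. The $q$ blocks in Definition 2 can serve as successive duel trees, so $s\le r$.

**Theorem 1.** Every class satisfies
$$\liminf_{T\to\infty} \frac{R_T}{\sqrt T}\ge\frac1{14}\sqrt{\frac rm},\qquad \liminf_{n\to\infty}\sqrt n\,\mathcal E_n\ge\frac1{14}\sqrt{\frac sm}.$$

*Proof.* Both $R_T$ and $\mathcal E_n$ are nonnegative if some hypothesis hits some example, since that example can be repeated. We exclude the degenerate class that hits nothing. It remains to treat $r,s\ge1$. If either is infinite, use any finite value in its place.

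Given a duel, put $k=|B^1\cup B^2|\in(m,2m]$ and fix $a^1\in B^1\setminus B^2$ and $a^2\in B^2\setminus B^1$. For a hidden uniform $\sigma\in\{1,2\}$ and $\gamma\le1/2$, draw the label as follows. Give $a^\sigma$ probability $(1+\gamma)/k$, give $a^{3-\sigma}$ probability $(1-\gamma)/k$, and give every other label of the union probability $1/k$. The hit probability of $B^\sigma$ exceeds that of any list $A$ by at least

$$\frac{\gamma}{2m}\big(1-\mathbf 1[a^\sigma\in A]+\mathbf 1[a^{3-\sigma}\in A]\big).$$

The KL divergence between the two label distributions is $\frac{2\gamma}k\ln\frac{1+\gamma}{1-\gamma}\le6\gamma^2/m$. Suppose the learner has seen, in expectation, at most $\nu\ge m/3$ labels governed by $\sigma$. Take $\gamma=\sqrt{m/(12\nu)}$. By the chain rule and Pinsker's inequality, its observations under the two values of $\sigma$ are within total variation $1/2$. The expected advantage of $B^\sigma$ is then at least

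$$\frac\gamma{4m}\ge\frac1{14\sqrt{m\nu}}.\tag{1}$$

*Online.* Let $w=\nu=\lfloor T/r\rfloor$ and start with $V=\mathcal H$. Traverse a tree witnessing $r_w(V)$, using a fresh hidden $\sigma$, and then replace $V$ by $V[S^\sigma]$. After $r$ such stages $V$ is still nonempty, and its members hit all the sets $S^\sigma$. Fewer than $r$ rounds remain. By (1), $R_T\ge r\sqrt{w/m}/14-r$.

*PAC.* Take the duels of Definition 2, with an independent hidden $\sigma_i$ for each of the $s$ blocks. Draw one label for each duel, and let $P$ be uniform over the resulting $sw$ indexed examples. Some hypothesis hits all those with $y_{ia}\in B_{ia}^{\sigma_i}$. Reveal the indices to the learner. As $w\to\infty$, the probability of a repeated index among $n+1$ draws tends to zero, so every label may be treated as freshly drawn. Now (1) applies with $\nu=n/s$. ∎

**Discussion.** For $m=1$, a duel can be repeated at the same instance, so $r$ and $s$ are the Littlestone and Natarajan dimensions. For $m\ge2$, a single-valued hypothesis needs many instances to imitate a list. This is why we let $w$ grow. If $m\ge2$ and $L_{m-1}<\infty$, then $r=0$, because the $B^1$-edges of a witnessing duel tree form a realizable $m$-ary tree. Among learnable list sizes, $r$ can thus be positive only at the smallest one, which is the case raised in [2].

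## 4 Learning through Optimistic Chaining

A *source* consists of random examples $(x_t,y_t)_{t\le T}$, a filtration $(\mathcal F_t)$, and a random hypothesis $h^\star\in\mathcal H$. The instance $x_t$ is $\mathcal F_{t-1}$-measurable. The label $y_t$ is $\mathcal F_t$-measurable and has law $p_t$ given $\mathcal F_{t-1}$. Let $G^\star$ count the hits of $h^\star$. The *value* of the source is

$$v=\mathbb E[G^\star-\mu],\qquad \mu=\sum_{t=1}^T\max_{|A|\le m}p_t(A).$$

We use two kinds of sources.

- In a *uniform source*, the past labels determine $x_t$ and a finite set $U_t$, and $y_t$ is uniform on $U_t$. The hypothesis $h^\star$ is best in hindsight.
- In an *exchangeable source*, $(P,h^\star)$ is drawn from a finitely supported prior, and then $n+1$ examples are drawn independently from $P$. Of these, $T=\lceil n/2\rceil$ form the rounds and the others form a training sample. The training sample and all of $x_1,\dots,x_T$ generate $\mathcal F_0$, and one label is revealed per round.

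**Lemma 1.** We have $R_T\le\sup v$ over uniform sources, and $\mathcal E_n\le\sup v/T$ over exchangeable sources.

*Proof.* By Madow's sampling (Appendix A.2), a learner only needs to choose inclusion probabilities $u\in[0,1]^{\mathcal Y}$ with $\sum_yu(y)\le m$.

For a history $Z$ of length $T$, let $W_T(Z)$ be the number of hits of the best hypothesis. Define backwards

$$W_{t-1}(Z)=\sup_{x,\ 0<|U|<\infty}\Big\{\frac1{|U|}\sum_{y\in U}W_t(Z,(x,y))-\min\Big(1,\frac m{|U|}\Big)\Big\}.$$

Play $u(y)=\big(W_t(Z,(x_t,y))-W_{t-1}(Z)\big)_+$. For every finite $U$ in the support of $u$, the recursion gives $\sum_{y\in U}u(y)\le\min(|U|,m)$. So $u$ is feasible, and telescoping bounds the regret by $W_0$. Choosing near-maximizers at every history gives uniform sources with value arbitrarily close to $W_0$.

PAC learners, viewed as tables of inclusion probabilities, form a convex set that is compact in the product topology. Expected accuracy is linear and continuous on this set. By the minimax theorem [18], $\mathcal E_n$ is the supremum over finitely supported priors of the expected accuracy of $h^\star$ minus the Bayes accuracy. A prediction of $y_t$ from $\mathcal F_{t-1}$ uses $x_t$ and at most $n$ other examples. Hence $\mathbb E\mu/T$ is at most the Bayes accuracy. ∎

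A *predictor* $f$ outputs $\mathcal F_{t-1}$-measurable lists $B_t(f)$ of size at most $m$. It may use auxiliary randomness independent of the source. Round $t$ is a *miss* of $f$ if $h^\star$ hits and $f$ does not. It is a *defect* of $f$ if $f$ hits and $h^\star$ does not.

An *$(\varepsilon,N)$-cover* is a family of at most $N$ predictors, together with a member selected in hindsight that has at most $\varepsilon T$ misses in expectation. The next lemma shows that this member also has few defects.

**Lemma 2.** If $v\ge0$, the selected member $f$ of an $(\varepsilon,N)$-cover has at most $\varepsilon T+\sqrt{(T/2)\ln N}$ defects in expectation.

*Proof.* Put $M(f)=\sum_t\big(\mathbf 1[y_t\in B_t(f)]-p_t(B_t(f))\big)$. Counting the hits of $f$ in two ways gives

$$G^\star-\mathrm{misses}(f)+\mathrm{defects}(f)\le\mu+M(f).\tag{2}$$

For each fixed predictor, $M$ is a martingale whose increments lie in intervals of length one. The Azuma–Hoeffding maximal inequality gives $\mathbb EM(f)\le\sqrt{(T/2)\ln N}$. Take expectations in (2). ∎

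**Theorem 2.** Consider a set of sources for each horizon $T$. Suppose there are constants $\kappa,\kappa'$ such that all those with $v\ge0$ have:

- **(fine covers)** an $(\varepsilon,\exp(\kappa'\ln^2(2/\varepsilon)))$-cover for every $\varepsilon\in[T^{-3/4},1/2]$, once $T$ is large;
- **(coarse covers)** an $(\varepsilon,(2/\varepsilon)^\kappa)$-cover for every fixed $\varepsilon\in(0,1/2]$, once $T\ge T_0(\varepsilon)$.

Then $\limsup_{T\to\infty}\sup v/\sqrt T\le35\sqrt\kappa$.

*Proof.* We may assume $v\ge0$. Fix $j_0$ and let $J=\lceil\frac23\log_2T\rceil$. Set $a_j=\kappa(j+1)$ for $1\le j\le j_0$ and $a_j=(\kappa+\kappa')(j+1)^2$ for $j>j_0$. For large $T$ and each $j\in[J]$ there is a $(2^{-j},e^{a_j})$-cover. Let $f_j$ be its selected member, and let $f_0$ always output the empty list.

For fixed predictors $f,f'$, let $\Delta_t\in\{-1,0,1\}$ be the difference of their hit indicators. Put $D(f,f')=\sum_t\Delta_t^2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, successive conditioning gives

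$$\mathbb E\exp\big(\lambda(M(f)-M(f'))-\lambda^2D(f,f')\big)\le1\qquad(0<\lambda\le1/2).$$

Sum over pairs from consecutive covers and apply Jensen's inequality:

$$\mathbb E[M(f_j)-M(f_{j-1})]\le\lambda\,\mathbb ED(f_j,f_{j-1})+2a_j/\lambda.\tag{3}$$

Every disagreement is a miss or a defect of one of the two predictors. By Lemma 2, $\mathbb ED(f_j,f_{j-1})\le D_j:=6\cdot2^{-j}T+\sqrt{2Ta_j}$. Taking $\lambda=\min(1/2,\sqrt{2a_j/D_j})$, or $\lambda\to0$ if $a_j=0$, bounds (3) by $2\sqrt{2a_jD_j}+4a_j$.

Finally, (2) gives $v\le\mathbb EM(f_J)+2^{-J}T$, and $M(f_0)=0$. Therefore

$$v\le T^{1/3}+\sum_{j=1}^J\Big(7\sqrt{a_j2^{-j}T}+4a_j^{3/4}T^{1/4}+4a_j\Big).$$

Divide by $\sqrt T$, let $T\to\infty$, and then let $j_0\to\infty$. The claim follows from $\sum_{j\ge1}\sqrt{(j+1)2^{-j}}<5$. ∎

**Discussion.** Inequality (3) is the optimistic step. It treats $f_{j-1}$ as a prediction of $f_j$ and tunes $\lambda$ to the prediction error, as [1] tunes its regularization. The constant $\kappa'$ disappears in the limit. The usual dimensions will enter only through $\kappa'$ and $T_0$, and the new ones through $\kappa$.

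## 5 Online Learning through Duels (`Duel-Predictor`)

Assume $L_m<\infty$, put $d=\max(L_m,1)$, and fix $w$ with $r_w(\mathcal H)=r$. Consider a uniform source with $v\ge0$, and write $k_t=|U_t|$. The fine covers come from the following lemma, proved in Appendix A.3.

**Lemma 3.** For $2d/T\le\varepsilon\le1$ there is an $(\varepsilon,(4e/\varepsilon^2)^d)$-cover whose lists are subsets of $U_t$ of size $\min(m,k_t)$.

The coarse covers rely on a way of deciding a contest between two lists. Fix a nonempty $V\subseteq\mathcal H$ and start with $S^1=S^2=\emptyset$. When a duel $(x,B^1,B^2)$ is presented, a referee *marks* one label $y\in B^1\cup B^2$. If the true label is $y$, we call the round a *strike* and add $(x,y)$ to each $S^i$ with $y\in B^i$.

**Lemma 4.** The referee can ensure that, after at most $w$ strikes, $r_w(V[S^i])<r_w(V)$ for some $i$.

*Proof.* Let $j=r_w(V)$. Let $\Phi(S^1,S^2)$ be the largest depth of a duel tree such that adding the two sets of any branch to $S^1,S^2$ leaves $r_w(V[S^1])\ge j$ and $r_w(V[S^2])\ge j$. Set $\Phi=-1$ if even depth zero fails. By Definition 1, initially $\Phi\le w-1$.

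If $\Phi\ge0$, some label of the presented duel lowers $\Phi$ when struck. Otherwise, placing this duel above the trees for its labels would give depth $\Phi+1$. The referee marks such a label. After at most $w$ strikes, $\Phi=-1$. ∎

Fix $\varepsilon\in(0,1/2]$ and set

$$K=\lfloor m/\varepsilon\rfloor,\quad \Gamma=(e/\varepsilon)^m\ge\tbinom Km,\quad N'=(e/\varepsilon)^{3mr},\quad \ell=\lceil N'K\Gamma w/\varepsilon\rceil,\quad \delta=\frac{\varepsilon}{\ell+1}.$$

Take a $(\delta,N)$-cover from Lemma 3, with selected member $f$.

**Types and epochs.** Call round $t$ *narrow* if $m<k_t\le K$, and *wide* if $k_t>K$. Identify $U_t$ with $[k_t]$ through a fixed order on $\mathcal Y$. The *type* of a narrow round consists of $k_t$ and the lists of all $N$ predictors, read as subsets of $[k_t]$. It is known before $y_t$ is drawn. There are at most $\Lambda=K2^{KN}$ types, a number independent of $T$. Split the rounds of each type into consecutive *epochs* of $\ell$ rounds.

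**Tournaments.** A tournament for $V$ takes place within one epoch, and its contestants are all the $m$-subsets of $[k_t]$. Two remaining lists are presented to the referee in every round until Lemma 4 applies. One list whose set $S^i$ lowers $r_w(V)$ is eliminated, and $S^i$ is stored as its *certificate*. The next pair starts from empty sets. The tournament *finishes* when one list, the *survivor*, remains. It has at most $\Gamma w$ strikes.

**Scripts.** Let $Q$ contain each round independently with probability $r/(\varepsilon T)$. A *script* consists of at most $r$ rounds from $Q$, each paired with an $m$-subset of $[K]$. Every script defines a predictor.

> **Algorithm 1: `Duel-Predictor`**
>
> **Input:** a script. Initially $V=\mathcal H$. In round $t$:
>
> 1. If $k_t\le m$, output $U_t$. If $t$ is wide, output $\emptyset$. In both cases, skip the remaining steps.
> 2. If $t$ starts an epoch, start a tournament for the current $V$. That tournament keeps this $V$ throughout.
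> 3. Call $t$ *ready* if the preceding epoch of its type exists, its tournament finished, and $V$ has not changed since it started. If $t$ is ready, output that survivor. Otherwise output $\emptyset$.
> 4. Observe $y_t$ and advance the current tournament.
> 5. If $t$ is ready and the script pairs $t$ with a list eliminated in the preceding epoch, take its certificate $S$. Replace $V$ by $V[S]$, unless this is empty.

**Theorem 3.** If $L_m<\infty$, then $\limsup_{T\to\infty}R_T/\sqrt T\le105\sqrt{mr}$.

*Proof.* If $|Q|>r/\varepsilon^2$, use any single predictor. By Markov's inequality, this adds at most $\varepsilon T$ expected misses. Otherwise use all scripts, of which there are at most $(e/\varepsilon^2)^r\Gamma^r\le N'$.

*Selecting a script.* We build the script in time order, with knowledge of the data, $h^\star$ and $f$. Call a ready round $t$ an *opportunity* if the preceding epoch of its type contains no defect of $f$ and the survivor differs from $B_t(f)$. Whenever an opportunity belongs to $Q$, add $(t,B_t(f))$ to the script.

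The list of $f$, read as a subset of $[k_t]$, is the same in all rounds of a type. Its certificate therefore consists of examples that $f$ hits. None of them is a defect, so $h^\star$ hits them too. Each update thus keeps $h^\star$ in $V$ and lowers $r_w(V)$. It follows that there are at most $r$ updates.

The set $Q$ is independent of the data and of the fine cover. Given those, whether $t$ is an opportunity depends only on $Q\cap[t-1]$. For $r\ge1$ we obtain

$$\frac r{\varepsilon T}\,\mathbb E[\#\text{opportunities}]=\mathbb E[\#\text{updates}]\le r.$$

For $r=0$ there are no opportunities, since a certificate cannot both lower $r_w(V)$ and retain $h^\star$.

*Counting misses.* Each miss of the selected predictor falls into one of the following cases. All bounds are in expectation.

1. **It is a miss of $f$.** There are at most $\delta T$.
2. **It is a wide round in which $f$ hits.** Every list has hit probability below $\varepsilon$ in such a round. The maximal inequality over the $N$ predictors gives $\varepsilon T+\sqrt{(T/2)\ln N}$.
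3. **It is an opportunity.** There are at most $\varepsilon T$.
4. **The preceding epoch contains a defect.** Each defect affects at most $\ell$ rounds. Lemma 2 gives $\ell\big(\delta T+\sqrt{(T/2)\ln N}\big)$.
5. **There is no preceding epoch, or $V$ has changed since it started.** Each update affects at most two epochs per type. The total is at most $(2r+1)\ell\Lambda$.
6. **The preceding tournament did not finish.** Fix a script and let $Y$ count the rounds in which its referee marks a label. The mark belongs to $U_t$ and is chosen before $y_t$, so it is struck with conditional probability at least $1/K$. There are at most $T/\ell+\Lambda$ epochs, and hence $\mathbb EY\le K\Gamma w(T/\ell+\Lambda)$. A complete epoch with an unfinished tournament contributes $\ell$ to $Y$ and affects at most $\ell$ later rounds. Summing over all scripts bounds this case by $N'K\Gamma w(T/\ell+\Lambda)\le\varepsilon T+N'K\Gamma w\Lambda$.

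Including the event that $Q$ is too large, the total is $5\varepsilon T+o(T)$, uniformly over sources. For large $T$ we therefore have a $(6\varepsilon,N')$-cover. Replace $\varepsilon$ by $\varepsilon/6$ and note that $(6e/\varepsilon)^{3mr}\le(2/\varepsilon)^{9mr}$. Theorem 2 applies with $\kappa=9mr$, and Lemma 1 completes the proof. ∎

**Discussion.** A certificate can contain $w$ examples, and $w$ depends on the class. A script that named them individually would put $w$ into the leading coefficient. Within one type, naming a list selects a whole certificate. As a result, $w$ and $L_m$ affect only how large $T$ must be.

## 6 Learning from Independent Examples

Call $\mathcal H$ *PAC learnable* if some deterministic $m$-list learner has expected error at most $1/(2m+2)$ after a fixed number $n_0$ of examples from any realizable distribution. For single-valued classes, this is equivalent to finite $m$-DS dimension [3, 4]. The fine covers are constructed in Appendix A.4.

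**Lemma 5.** If $\mathcal H$ is PAC learnable, exchangeable sources have the fine covers required by Theorem 2. Their members are functions $x\mapsto B_f(x)$, with $|B_f(x)|=m$, determined by the training sample. The selected member depends only on $P$, $h^\star$ and the training sample.

For the coarse covers, we reveal a bounded number of labels, after which the next few are almost independent. A predictor with few defects must then span a realizable product of lists. Definition 2 limits how many different predictors can do so.

**Theorem 4.** If $\mathcal H$ is PAC learnable, then $\limsup_{n\to\infty}\sqrt n\,\mathcal E_n\le C\sqrt{ms}$.

*Proof.* Assume $s<\infty$ and fix $w$ with $s_w=s$. Consider an exchangeable source with $v\ge0$, and fix $\varepsilon\in(0,1/2]$. Set $\theta=\varepsilon/m$ and $\Gamma=(e/\varepsilon)^m$. Let

$$N'=\lceil(9\Gamma^2/\varepsilon)^{2s}/\varepsilon\rceil\ \text{ if } s\ge1,\qquad N'=1\ \text{ if } s=0,\qquad \Lambda=(N'+1)^{N'+1}.$$

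We will choose $\ell$ large and then $\delta\le\varepsilon/4$ small, both independently of $T$. Take a $(\delta,N)$-cover from Lemma 5, with selected member $f$. By exchangeability and Lemma 2, for large $T$ each round is a miss of $f$ with probability at most $\delta$, and a defect with probability at most $2\delta$.

*Step 1: decorrelation.* Let $z_t=y_t$ if some member of the cover lists $y_t$ at $x_t$, and let $z_t=\bot$ otherwise. Put $\mathcal G_i=\sigma(\mathcal F_0,z_1,\dots,z_i)$. By exchangeability, the conditional entropy $\eta_i=H(z_t\mid\mathcal G_i)$ is the same for all $t>i$. It is nonincreasing in $i$ and at most $\ln(mN+1)$.

For $W=\{i+1,\dots,i+\ell\}$, the chain rule gives

$$\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(z_W\mid\mathcal G_i,f)\,\Big\|\,\bigotimes_{t\in W}\mathrm{law}(z_t\mid\mathcal G_i)\Big)\le\ell(\eta_i-\eta_{i+\ell})+I(f;z_W\mid\mathcal G_i).$$

Over $i=0,\ell,2\ell,\dots$, the right sides sum to at most $\ell\ln(mN+1)+\ln N$. So one of them is at most $\delta^2$, at an index $t_0$ bounded independently of $T$. Fix this index and its set $W$. Write $\mathcal G=\mathcal G_{t_0}$ and $q_t=\mathrm{law}(z_t\mid\mathcal G)$. Pinsker's inequality gives:

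$(*)$ Redrawing the $z_t$, $t\in W$, independently from the $q_t$ changes the joint law of $(\mathcal G,f,z_W)$ by at most $\delta$ in total variation.

*Step 2: realizable products.* For $t>t_0$, let $A_t$ contain the $m$ labels with largest $q_t$ among those listed by the cover, with ties broken by a fixed order. Call $t$ *heavy* if all of them have $q_t\ge2\theta$, and *light* otherwise.

Since $\sum_{t>t_0}\mathbb Eq_t(A_t)\le\mathbb E\mu\le\mathbb EG^\star$, exchangeability and $(*)$ give, for large $T$,

$$\mathbb Eq_t(A_t)\le\Pr(y_t\in B_f(x_t))+2\delta\le\mathbb Eq_t(B_f(x_t))+3\delta.\tag{4}$$

Call a member $g$ of the cover *good* if:

- **(a)** in every heavy round $t\in W$, all labels of $B_g(x_t)$ have $q_t\ge\theta$;
- **(b)** every choice of labels from the lists $B_g(x_t)$, over the heavy $t\in W$, is realizable.

If (a) fails at $t$, then $q_t(A_t)-q_t(B_g(x_t))\ge\theta$. By (4), $f$ violates (a) with probability at most $3\ell\delta/\theta$.

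If $f$ satisfies (a) but violates (b), the redrawn labels form an unrealizable choice from its lists with probability at least $\theta^\ell$. Under the true law, that event forces a defect in $W$, so it has probability at most $2\ell\delta$. By $(*)$, this second kind of failure has probability at most $3\ell\delta/\theta^\ell$.

Put $f^0=f$, and draw $f^1,\dots,f^{N'}$ independently from $\mathrm{law}(f\mid\mathcal G)$. These $N'+1$ indices are exchangeable given $\mathcal G$. For $\delta$ small enough, all are good with probability at least $1-\varepsilon$.

*Step 3: packing.* The *distance* between two of these predictors is the fraction of rounds $t>t_0$ that are heavy and in which their lists differ. Call an index *isolated* if its distance to all the others exceeds $\varepsilon$. Let $Z$ count the isolated indices.

The *type* of a heavy round is the partition of $\{0,\dots,N'\}$ according to equal lists. There are at most $\Lambda$ types. Call a type *frequent* if it occupies at least an $\varepsilon/(2\Lambda)$ fraction of the rounds $t>t_0$. The whole construction is invariant in law under permutations of those rounds, so $W$ is a uniform sample from them. Choose $\ell$, depending only on $\varepsilon,\Lambda,w$, so that $W$ contains $w$ rounds of every frequent type with probability at least $1-\varepsilon$.

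Suppose this happens and all the $f^i$ are good. Regard each index $i$ as a function that sends a frequent type to the part containing $i$. By (a), each such type has at most $\binom{\lfloor1/\theta\rfloor}m\le\Gamma$ parts. These functions have ordinary Natarajan dimension at most $s$. Indeed, suppose $s+1$ types had two parts each, with all $2^{s+1}$ combinations attained. Taking $w$ rounds of each type from $W$ and applying (b) would give $s_w\ge s+1$.

Haussler and Long [16] proved that a family with Natarajan dimension at most $s$ and at most $\Gamma$ values per point has at most $\sum_{i\le s}\binom bi\Gamma^{2i}$ restrictions to $b$ points. Any two isolated predictors differ on rounds of frequent type that make up at least an $\varepsilon/2$ fraction of the rounds $t>t_0$. By a union bound, some $b=\lceil(4/\varepsilon)\ln Z\rceil$ rounds separate all of them. Thus, for $Z\ge2$,

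$$Z\le\sum_{i\le s}\binom bi\Gamma^{2i}\le(8\Gamma^2/\varepsilon)^s(1+\varepsilon/8)^b\le e^{1/16}(8\Gamma^2/\varepsilon)^s\sqrt Z.$$

For $s\ge1$, this gives $Z\le(9\Gamma^2/\varepsilon)^{2s}\le\varepsilon N'$. For $s=0$, the first inequality excludes $Z=2$, and with only two indices this forces $Z=0$. Adding the two failure events, exchangeability gives

$$\Pr(\text{index }0\text{ is isolated})=\frac{\mathbb EZ}{N'+1}\le3\varepsilon.$$

*Step 4: the cover.* For $i\in[N']$, define a predictor that outputs $A_t$ in light rounds, $B_{f^i}(x_t)$ in heavy rounds, and $\emptyset$ up to round $t_0$. Select the $i$ for which $f^i$ is nearest to $f$. By $(*)$, a round is light and has $y_t\in B_f(x_t)\setminus A_t$ with probability at most $2m\theta+\delta$. For large $T$, the expected number of misses is therefore at most

$$t_0+\big(\delta+(2m\theta+\delta)+\varepsilon+3\varepsilon\big)T\le7\varepsilon T.$$

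Since $\ln N'\le Cms\ln(2/\varepsilon)$, rescaling $\varepsilon$ gives coarse covers with $\kappa=O(ms)$. Apply Theorem 2 and Lemma 1. ∎

**Discussion.** As the target error $\varepsilon$ tends to zero, Theorem 4 replaces the term $\widetilde O(m\,d_{\rm Nat}/\varepsilon^2)$ of [4] by $O(ms/\varepsilon^2)$. Theorem 1 supplies the corresponding lower bound for each individual class.

## 7 Examples

**The factor $\sqrt m$ is attained.** Let $\mathcal X=[q]$ and $\mathcal Y=[2m]$, and let $\mathcal H$ contain all maps to $m$-sets. This is caching with $q$ contexts. Repeating one duel at each context gives $r\ge s\ge q$.

For the converse, take $w=qm$. Call a context *settled* if all of $V$ agrees there. A tree witnessing $r_w(V)\ge1$ cannot use a settled context. Follow a branch that takes a label of $B^1$ not yet chosen at the current context, whenever there is one. Some context collects $m$ distinct labels and becomes settled in $V[S^1]$. By induction, $r_w(V)$ is at most the number of unsettled contexts, so $r=q$.

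The single-cache lower bound $\sqrt{mT/(2\pi)}-o(1)$ [10, 1], applied for $T/q$ rounds at each context, gives $\liminf R_T/\sqrt T\ge\sqrt{mr/(2\pi)}$.

**The factor $1/\sqrt m$ is attained.** Now let $\mathcal Y=[m+1]$, and allow only the lists $[m]$ and $\{2,\dots,m+1\}$ at each context. Again $r=q$. In a uniform source, rounds with $k_t\le m$ contribute at most zero to $G^\star-\mu$. In the other rounds, each list contributes a martingale difference of variance at most $1/m$. If context $i$ occurs $T_i$ times, Lemma 1 gives

$$R_T\le\sup\sum_{i\le q}\sqrt{2\,\mathbb ET_i/m}\le\sqrt{2rT/m}.$$

**The known dimensions do not determine the rates.** Let $m\ge2$, $\mathcal Y=[m+1]$ and $1\le q\le d$. The domain consists of $q$ infinite blocks and $d-q$ free points. Hypotheses are single-valued and arbitrary on the free points. On each block, a hypothesis is an arbitrary function into either $[m]$ or $\{2,\dots,m+1\}$.

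The free points and one point from each block realize all label combinations. A deterministic learner needs at most one mistake per block or free point. Hence $d_{\rm Nat}=L_m=d$.

The blocks give $s\ge q$. For the converse, take $w>d$ and call a block settled if all of $V$ maps it into the same list. A witnessing duel tree cannot use a settled block. Follow a branch that takes a new label of $B^1$ at free points, and a label of $B^1\cap\{1,m+1\}$ at block points. A free point cannot occur twice, since $S^1$ is realizable. So the branch reaches a block and settles it. By induction, $r=s=q$.

Thus, with $d_{\rm Nat}=L_m=d$ and $m$ fixed, the leading coefficients range from order $1$ to order $\sqrt d$.

## 8 Conclusions and Future Work

The duel and box dimensions determine the square-root terms of agnostic list learning for every learnable class, up to a factor that depends only on the list size. This answers the question of [2] at the level of the leading $\sqrt T$ term.

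The results have limits. They are asymptotic, and when $r=0$ or $s=0$ they say only that the square-root term vanishes. Some dependence of the threshold on the class is unavoidable, since $R_T\ge T/(m+1)$ for $T\le L_m$. The learners come from minimax arguments and are not efficient. Finally, the first two examples show that removing the factor $m$ between the online bounds would require a finer parameter than $r$.

## References

[1] N. Mhaisen, A. Sinha, G. Paschos, G. Iosifidis. Optimistic no-regret algorithms for discrete caching. arXiv:2208.06414, 2022.

[2] S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. COLT 2023.

[3] M. Charikar, C. Pabbaraju. A characterization of list learnability. STOC 2023.

[4] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[5] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

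[6] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC 2021.

[7] S. Hanneke, S. Moran, V. Raman, U. Subedi, A. Tewari. Multiclass online learning and uniform convergence. COLT 2023.

[8] S. Ashkezari, S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

[9] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

[10] R. Bhattacharjee, S. Banerjee, A. Sinha. Fundamental limits on the regret of online network-caching. Proc. ACM Meas. Anal. Comput. Syst., 2020.

[11] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS 2013.

[12] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

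[13] W. G. Madow. On the theory of systematic sampling, II. Ann. Math. Statist., 1949.

[14] J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT 2009.

[15] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012. See also A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun., 2008.

[16] D. Haussler, P. Long. A generalization of Sauer's lemma. J. Combin. Theory Ser. A, 1995.

[17] O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS 2016.

[18] K. Fan. Minimax theorems. Proc. Natl. Acad. Sci., 1953.

[19] R. M. Dudley. Central limit theorems for empirical measures. Ann. Probab., 1978.

## A Appendix

### A.1 Comparison with Earlier Bounds

| Quantity | Work | List size | Upper bound | Lower bound for every class |
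|---|---|---|---|---|
| Regret | [8] | $1$ | $O(\sqrt{L_1T})$ | $\Omega(\sqrt{L_1T})$ |
| Regret | [2] | $m$ | $O(\sqrt{L_mT\log(T\lvert\mathcal Y\rvert)})$ | no matching bound |
| Regret, $T\to\infty$ | Thms. 1, 3 | $m$ | $O(\sqrt{mrT})+o(\sqrt T)$ | $\Omega(\sqrt{rT/m})$ |
| Samples, $1/\varepsilon^2$ term | [9] | $1$ | $\widetilde O(d_{\rm Nat}/\varepsilon^2)$ | $\Omega(d_{\rm Nat}/\varepsilon^2)$ |
| Samples, $1/\varepsilon^2$ term | [4] | $m$ | $\widetilde O(m\,d_{\rm Nat}/\varepsilon^2)$ | no matching bound |
| Samples, $\varepsilon\to0$ | Thms. 1, 4 | $m$ | $O(ms/\varepsilon^2)+o(1/\varepsilon^2)$ | $\Omega(s/(m\varepsilon^2))$ |

### A.2 Madow's Sampling

Given $u\in[0,1]^{\mathcal Y}$ with $\sum_yu(y)\le m$, place consecutive half-open intervals of lengths $u(y)$ on the line, starting at zero. Draw $\xi$ uniformly from $[0,1)$. Select the labels whose intervals contain one of $\xi,\xi+1,\dots,\xi+m-1$. At most $m$ labels are selected, and $y$ is selected with probability $u(y)$.

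### A.3 Proof of Lemma 3

For nonempty $V$, let $A(V,x)$ consist of the labels $y$ with $L_m(V[(x,y)])=L_m(V)$. There are at most $m$ of them, since $m+1$ would give a deeper tree. This is the list version of the Standard Optimal Algorithm [2]. Set $A(\emptyset,x)=\emptyset$.

Let $Q$ contain each round independently with probability $\rho=2d/(\varepsilon T)$. For $J\subseteq Q$ with $|J|\le d$, define a predictor that outputs $A(\mathcal H[S],x_t)$, where $S$ contains the examples from rounds of $J$ before $t$.

Select $J$ in time order by adding every miss that belongs to $Q$. Each addition retains $h^\star$ and lowers $L_m$, so $|J|\le d$. Given the data, whether $t$ is a miss depends only on $Q\cap[t-1]$. The expected number of misses is therefore $\mathbb E|J|/\rho\le\varepsilon T/2$.

With probability at least $1-\varepsilon/2$ we have $|Q|\le4d/\varepsilon^2$, and then there are at most $(4e/\varepsilon^2)^d$ predictors. Otherwise use any single predictor. Finally, intersect each list with $U_t$ and pad it within $U_t$ to size $\min(m,k_t)$. This adds no misses. ∎

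### A.4 Proof of Lemma 5

Constants in this proof may depend on $m$ and $n_0$. Condition on $(P,h^\star)$. Take the first $n_1=\lceil c\ln^2(2/\varepsilon)/\varepsilon\rceil$ training examples, where $c$ is large. They are available for $\varepsilon\ge T^{-3/4}$ and large $T$. Let $S$ consist of those that $h^\star$ hits.

Suppose $S\neq\emptyset$. For every distribution on $S$, some $n_0$-tuple from $S$ trains the assumed learner to error at most $1/(2m+2)$. By the minimax theorem, some mixture of tuples misses each example of $S$ with probability at most $1/(2m+2)$. By Hoeffding's inequality, there are $b=O(\log n_1)$ tuples such that each example's label appears in more than $bm/(m+1)$ of their lists. At any instance, at most $m$ labels pass this threshold. Output those labels, padded to size $m$.

Apply this rule to every sequence of $n_0b$ sample indices, and add one fixed function for the case $S=\emptyset$. This gives $n_1^{n_0b}+1=\exp(O(\ln^2(2/\varepsilon)))$ candidates. At least one has no miss on the sample.

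A fixed candidate is independent of at least $n_1-n_0b$ of the examples. Hence the probability that some candidate has no sample miss but has true miss probability above $\varepsilon/2$ is at most

$$(n_1^{n_0b}+1)\,e^{-\varepsilon(n_1-n_0b)/2}\le\varepsilon/2,$$

for $c$ large enough. Select the candidate with the smallest true miss probability. Its expected number of misses is at most $\varepsilon T$. ∎
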